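# Time scales and vanishing perturbations in semialgebraic imprecise Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular imprecise Markov chain has a unique invariant credal set, but a small change in the transition model can move this set a long way. We determine what happens as such a change vanishes. We assume that the state set is finite, that the credal sets form a *semialgebraic family*, and that their parameters follow a *non-oscillating path*, for instance an analytic one. Nothing is assumed about how the states communicate. We prove that the chain, observed at multiples of a period that depends only on the number of states, has finitely many time scales. On each slow scale it becomes a continuous-time imprecise Markov chain on aggregated states, with possibly unbounded rates. These limits approximate the chain uniformly over all times, with a power-law error for analytic paths. If the perturbed chains are regular, their invariant credal sets therefore converge. This can fail without semialgebraicity.

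## 1 Setting the stage

The transition probabilities of a Markov chain that are hardest to estimate are the small ones, and these often decide its long-run behaviour. A sensitivity analysis should therefore say what happens when some probabilities, or some margins of error, tend to zero.

De Cooman, Hermans and Quaeghebeur (2008, 2009) model poorly known transition probabilities by credal sets, and prove a Perron–Frobenius Theorem for the resulting imprecise Markov chains; see also Hartfiel (1998). One of their examples shows how singular the limit behaviour can be: any contamination of a two-state cycle, however slight, makes the invariant credal set vacuous. This raises two questions. Does the invariant credal set have a limit as a perturbation vanishes? And what does the chain do during the very long time it takes to reach equilibrium? The perturbation bounds of Škulj (2017) do not answer them, because they degenerate when ergodicity is lost in the limit.

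For precise chains, both questions have classical answers (Freidlin and Wentzell, 1984; Coderch et al., 1983; Rohlicek and Willsky, 1988; Young, 1993; Landim and Xu, 2016). There is also a large literature on singularly perturbed Markov decision processes. The results we know of either assume a fixed partition into weakly coupled classes (Delebecque and Quadrat, 1981; Yin and Zhang, 1998), or concern discounted and average rewards, for which stationary policies suffice (Abbad and Filar, 1992; Avrachenkov et al., 2013). Limit upper expectations are not of this kind: they generally need transition matrices that vary in time, and they differ from long-run averages (T'Joens and De Bock, 2021).

We answer both questions for semialgebraic credal sets and non-oscillating perturbations. The rest of this section recalls the classical result and the basic facts about imprecise chains. Section 2 describes the perturbations we allow, Section 3 relates long horizons to discounted problems, and Section 4 contains the main theorems. Examples follow in Section 5, and the proofs are in the Appendix.

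### 1.1 Perturbed classical Markov chains

Let $\mathscr X$ be a set of $d$ states, and let
$$p:=\operatorname{lcm}(1,\dots,d).$$
Observing a chain at multiples of $p$ removes its periodicity. The space $\mathscr L(\mathscr X)$ of real-valued maps on $\mathscr X$ carries the supremum norm and has unit ball $B$. For an operator $A$ on this space, linear or not, we let $\|A\|:=\sup_{h\in B}\|Ah\|$.

The decomposition of Coderch et al. (1983), carried over to discrete time by Rohlicek and Willsky (1988), can be put in the following form.

**Theorem 1** (Classical Hierarchy of Time Scales). *Let the stochastic matrices $T_\varepsilon$ be analytic in $\varepsilon$ at $0$. There are exponents $0<a_1<\dots<a_k$ with $k\le d-1$, and continuous semigroups $S_1,\dots,S_k$ of stochastic matrices, with $S_i(0)$ idempotent, such that*
$$\lim_{\varepsilon\downarrow0}\ \sup_{n\ge0}\Big\|T_\varepsilon^{pn}-T_0^{pn}-\sum_{i=1}^k\big(S_i(n\varepsilon^{a_i})-S_i(0)\big)\Big\|=0.$$

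We shall not use this theorem. It is a special case of Theorem 7.

### 1.2 Imprecise Markov chains

A stationary imprecise Markov chain attaches to each state $x$ a *credal set* $\mathscr Q(\cdot|x)$: a non-empty closed convex set of mass functions for the next state. Its *upper transition operator* is given by
$$\overline Th(x):=\max\{q\cdot h: q\in\mathscr Q(\cdot|x)\}.$$
A stochastic matrix is *admissible* for $\overline T$ if its rows belong to these sets. The number $\overline T^nh(x)$ is the largest expectation of $h$ after $n$ steps from $x$, when the transition probabilities may be chosen afresh at each step.

Upper transition operators are exactly the sublinear monotone operators that commute with adding constants. They are non-expansive, and their class is closed under composition, convex combination and point-wise limits. For such operators, point-wise convergence implies convergence in norm, and
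$$\|A_1A_2-A_1'A_2'\|\le\|A_1-A_1'\|+\|A_2-A_2'\|.$$

The operator $\overline T$ is *regular* if there is an $n$ such that $\min\overline T^nI_{\{y\}}>0$ for all $y$. In that case De Cooman et al. (2008, Theorem 7) show that $\overline T^nh$ tends to a constant $\overline E_\infty(h)$. The credal set $\mathscr M_\infty$ with upper expectation $\overline E_\infty$ is the *invariant credal set*.

## 2 Towards perturbed imprecise Markov chains

We separate the shape of the credal sets from the way their parameters move. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients, and a map is semialgebraic if its graph is. By the Tarski–Seidenberg Theorem, anything defined from such objects by quantifying over real numbers is again semialgebraic (Bochnak et al., 1998).

**Definition 2** (Semialgebraic family). *A family $(\overline T_\theta)_{\theta\in\Theta}$, with $\Theta\subseteq\mathbb R^s$, is semialgebraic if $\{(\theta,q):\theta\in\Theta,\ q\in\mathscr Q_\theta(\cdot|x)\}$ is semialgebraic for every $x$.*

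Contamination models, belief function models and probability intervals all form semialgebraic families, with their numerical data as the parameter $\theta$. So do Euclidean neighbourhoods, and polytopes with a bounded number of vertices.

**Definition 3** (Non-oscillating path). *A path $\theta(\varepsilon)\in\Theta$, defined for small $\varepsilon>0$, is non-oscillating if every real polynomial in $(\varepsilon,\theta(\varepsilon))$ is eventually positive, eventually negative or eventually zero as $\varepsilon\downarrow0$. A function of $\varepsilon$ is then called tame if it is a semialgebraic function of $(\varepsilon,\theta(\varepsilon))$.*

We write $\overline T_\varepsilon:=\overline T_{\theta(\varepsilon)}$. We speak of a *power-law path* if the coordinates of $\theta$ are all convergent power series in a root of $\varepsilon$, or all finite linear combinations of real powers of $\varepsilon$. Such paths are non-oscillating, and they include the analytic ones. Some condition on the path is needed even in the precise case, as is shown by two states with switching probabilities $\varepsilon$ and $\varepsilon(2+\sin\log\varepsilon)$.

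For positive functions of $\varepsilon$, we write $\sigma\ll\tau$ if $\sigma/\tau\to0$. We call them *comparable* if $\sigma/\tau$ has a finite positive limit.

The stationary distribution of a regular precise chain is a rational function of its transition matrix, so it converges along every non-oscillating path. This argument is not available for $\overline E_\infty$, which need not be semialgebraic in the parameters (Example 5.3). Nor is there a spectral decomposition from which to read off the time scales: three states can have arbitrarily many (Example 5.2).

Our main contribution is that a finite hierarchy nevertheless exists under Definitions 2 and 3 (Theorem 7), so that the invariant credal sets of regular chains converge (Corollary 8). Our second contribution identifies the levels of this hierarchy as continuous-time imprecise chains (Theorem 9). The method also gives a way to compute long horizons (Theorem 6).

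## 3 Long horizons and discounted problems

Fix any upper transition operator $\overline T$. Let $G:=\overline T^p$, and write $G^t:=G^{\lfloor t\rfloor}$ for real $t\ge0$. Akian and Gaubert (2003) proved that $G^nh$ converges. We need an estimate that does not depend on the transition model.

**Proposition 4** (Continuity in Logarithmic Time). *Let $C:=12d\sqrt p$. For all integers $n,l\ge1$,*
$$\|G^{n+l}-G^n\|\le C\sqrt{l/n}.$$

For $\tau>0$, let $J_\tau h$ be the unique solution $u$ of the discounted equation
$$u=\frac{h+\tau Gu}{1+\tau}.\tag{1}$$
Solving it by iteration from $h$ shows that $J_\tau$ is an upper transition operator. We measure how far $h$ can move in time $\tau$ by a non-linear version of Peetre's $K$-functional:
$$K(h,\tau):=\inf_{g\in\mathscr L(\mathscr X)}\big(\|h-g\|+\tau\|g-Gg\|\big).$$
It is positively homogeneous and $1$-Lipschitz in $h$, it is at most $\|h\|$, and
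$$K(h,\tau)\le K(h,\tau')\le\frac{\tau'}{\tau}K(h,\tau)\qquad(0<\tau\le\tau').\tag{2}$$

**Proposition 5.** *For all $h\in\mathscr L(\mathscr X)$:*

*(i) $\|G^th-h\|\le2K(h,t)$ for $t\ge0$;*

*(ii) $\|G^th-J_{t/m}^mh\|\le2K(h,t/\sqrt m)$ for integers $m$ with $1\le m\le t$;*

*(iii) $K(G^th,\tau)\le12C\sqrt{\tau/t}\,\|h\|$ for $t,\tau\ge1$.*

Apart from the use of Proposition 4, these are discrete forms of standard estimates for non-linear semigroups (Crandall and Liggett, 1971; Kobayashi, 1975; Vigeral, 2010). Together, (ii) and (iii) provide a substitute for repeated squaring.

**Theorem 6** (Doubling Formula). *For all integers $1\le m\le n$,*
$$\|G^{2n}-J_{n/m}^mG^n\|\le24C\,m^{-1/4}.\tag{3}$$
*If the credal sets are rational polytopes and $h\in B$ is rational, then $\overline T^nh$ can be computed to within $\delta$ in time polynomial in $p$, the size of the data, $\log n$ and $1/\delta$. If $\overline T$ is also regular, then $\overline E_\infty(h)$ can be computed to within $\delta$ in time polynomial in $p$, the size of the data and $1/\delta$.*

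Backwards recursion takes $n$ steps. For a fixed number of states, Theorem 6 replaces $n$ by a power of $\log n$, however slowly the chain mixes. Note that $p$ grows exponentially with $d$. De La Vega and Farahmand (2026) use implicit steps like (1) for a different purpose, to reach the fixed point of a discounted problem.

## 4 Convergence under vanishing perturbations

An *upper transition semigroup* is a continuous family $(S(t))_{t\ge0}$ of upper transition operators with $S(s+t)=S(s)S(t)$. The idempotent $S(0)$ need not be the identity. It records what has already happened on faster scales.

**Theorem 7** (Hierarchy of Time Scales, Upper Expectation Form). *Consider a semialgebraic family and a non-oscillating path. Then $\overline T_\varepsilon$ converges to an upper transition operator $\overline T_0$. There are an integer $k\ge0$, tame functions $1\ll\tau_1\ll\dots\ll\tau_k$, idempotent upper transition operators $\Pi_0,\dots,\Pi_k$ with strictly decreasing ranges, upper transition semigroups $S_1,\dots,S_k$, and a tame function $\omega\to0$, with the following properties.*

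*(i) $\overline T_0^{pn}\to\Pi_0$ as $n\to\infty$. For $1\le i\le k$, $S_i(0)=\Pi_{i-1}$ and $S_i(t)\to\Pi_i$ as $t\to\infty$.*

*(ii) For all sufficiently small $\varepsilon$,*
$$\sup_{n\ge0}\Big\|\overline T_\varepsilon^{pn}-\overline T_0^{pn}-\sum_{i=1}^k\Big(S_i\big(n/\tau_i(\varepsilon)\big)-\Pi_{i-1}\Big)\Big\|\le\omega(\varepsilon).\tag{4}$$

*(iii) Let $J^\varepsilon_\tau$ be given by Eq. (1) with $G=\overline T_\varepsilon^p$. Then $R_i(c)h:=\lim_{\varepsilon\downarrow0}J^\varepsilon_{c\tau_i}h$ exists for $c>0$ and is semialgebraic in $(c,h)$. For $t>0$,*
$$S_i(t)=\lim_{m\to\infty}R_i(t/m)^m\,\Pi_{i-1}.$$

*For a power-law path, we can take $\tau_i=\varepsilon^{-a_i}$ and $\omega=O(\varepsilon^\gamma)$, with $0<a_1<\dots<a_k$ and $\gamma>0$.*

So the chain follows $S_i$ at times of order $\tau_i$, and rests at $\Pi_i$ between this scale and the next. Times $pn+r$ with $0\le r<p$ are covered by composing with $\overline T_0^r$. Since Eq. (4) is uniform in $n$, we may let $n\to\infty$ first.

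**Corollary 8** (Convergence of Invariant Credal Sets). *Suppose in addition that $\overline T_\varepsilon$ is regular for all small $\varepsilon>0$. Then $\Pi_kh$ is a constant $\overline E_*(h)$, and*
$$|\overline E^{\,\varepsilon}_\infty(h)-\overline E_*(h)|\le\omega(\varepsilon)\|h\|.$$
*Equivalently, $\mathscr M^\varepsilon_\infty$ is within Hausdorff distance $\omega(\varepsilon)$, in the $\ell^1$-norm, of the credal set of $\overline E_*$.*

The proof uses two known ideas. Discounted values are semialgebraic and therefore have limits (Bewley and Kohlberg, 1976; Bolte et al., 2015). And convergence of resolvents yields convergence of semigroups on bounded time intervals (Brezis and Pazy, 1972). These handle one scale at a time. We must also show that finitely many scales suffice, that nothing happens between them, and that the total error is tame.

It remains to identify the $S_i$. On a finite set $\mathscr Y$, a *rate row at $y$* is a vector $q$ that sums to zero and is non-negative off $y$. Its size is $|q|:=-q(y)$. Given non-empty closed convex sets $\mathscr R_y$ of rate rows at $y$, we define for large $N$
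$$\overline Q_Nv(y):=\max\{q\cdot v:q\in\mathscr R_y,\ |q|\le N\}.$$
Let $e^{t\overline Q_N}v$ solve $\dot u=\overline Q_Nu$ with $u(0)=v$. This is the upper transition semigroup of a continuous-time imprecise Markov chain (Krak et al., 2017).

**Theorem 9** (Aggregation). *Let $S$ be any upper transition semigroup on $\mathscr X$. There are a collection $\mathscr Y$ of disjoint non-empty subsets of $\mathscr X$, maps $\overline A\colon\mathscr L(\mathscr X)\to\mathscr L(\mathscr Y)$ and $\overline V\colon\mathscr L(\mathscr Y)\to\mathscr L(\mathscr X)$ whose coordinates are upper expectations, and non-empty closed convex sets $\mathscr R_y$ of rate rows, such that*
$$S(t)=\overline V\circ\Big(\lim_{N\to\infty}e^{t\overline Q_N}\Big)\circ\overline A\qquad(t>0).$$
*The objects $\mathscr Y$, $\overline A$ and $\overline V$ depend only on $S(0)$.*

The linear case is classical (see Coderch et al., 1983). For semigroups that start from the identity, see Nendel (2021). The sets $\mathscr R_y$ may be unbounded, because a transition that was optional on a faster scale remains available as an instantaneous jump.

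## 5 Examples

### 5.1 Limits and time scales

**Example 5.1** (Approaching a cycle). This example is modelled on Example 5.4 of De Cooman et al. (2008). Let $\mathscr X=\mathbb Z/3\mathbb Z$. From $x$ the chain moves to $x+1$, except that it stays put with a probability in $[\varepsilon,2\varepsilon]$. Let
$$\overline Qh(x):=\max_{1\le r\le2}r\,\big(h(x-1)-h(x)\big).$$
Then $\overline T_\varepsilon$ is the composition of the cyclic shift with $\mathrm{id}+\varepsilon\overline Q$. These commute, so $\overline T_\varepsilon^{6n}=(\mathrm{id}+\varepsilon\overline Q)^{6n}$. Hence $\tau_1=1/\varepsilon$ and $S_1(t)=e^{6t\overline Q}$. Only constants are fixed by $S_1$, so $k=1$.

The limit credal set contains the stationary distribution of each rate matrix allowed by $\overline Q$. These are proportional to $(1/r_0,1/r_1,1/r_2)$ with $r_x\in[1,2]$, so the limit set is two-dimensional. Yet the stationary distributions of all matrices admissible for $\overline T_\varepsilon$ tend to the uniform one. ♦

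**Example 5.2** (Many scales on three states). Let $a$ and $b$ be absorbing, and fix $L\ge1$. In state $c$, option $j\in\{1,\dots,L\}$ leaves with probability $\varepsilon^j$. On leaving, it goes to $a$ with probability $j/L$, and otherwise to $b$. Let $\mathscr Q(\cdot|c)$ be the convex hull of these options and of staying put. Then $u_n:=\overline T_\varepsilon^nI_{\{a\}}(c)$ satisfies
$$u_{n+1}=u_n+\max_j\varepsilon^j(j/L-u_n)^+.$$
By induction, for $0\le j\le L$,
$$\frac jL\big(1-(1-\varepsilon^j)^n\big)\le u_n\le\frac jL+n\varepsilon^{j+1}.$$
Thus $u_n\to j/L$ when $\varepsilon^{-j}\ll n\ll\varepsilon^{-j-1}$, and each of $\varepsilon^{-1},\dots,\varepsilon^{-L}$ is a time scale. In a precise chain the ranges of the $\Pi_i$ are linear subspaces, which forces $k\le d-1$. ♦

### 5.2 The role of semialgebraicity

**Example 5.3** (An irrational exponent). Consider a precise chain $T_\varepsilon$ on $\{a,b,c,e\}$. From both $a$ and $b$ it goes to $a$ with probability $\varepsilon$, and otherwise to $b$. From $c$ it goes to $c$ or $e$ with equal probabilities, and $e$ is absorbing. Let $\overline T_\varepsilon h:=\frac13T_\varepsilon h+\frac23\max h$.

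For $h=I_{\{a,c\}}$, Eq. (19) of De Cooman et al. (2008) gives
$$\overline E^{\,\varepsilon}_\infty(h)=\frac23\sum_{n\ge0}3^{-n}\max\{\varepsilon,2^{-n}\}.$$
The excess over the value at $\varepsilon=0$ is $\frac23\sum_n3^{-n}(\varepsilon-2^{-n})^+$, which lies between positive multiples of $\varepsilon^{\log_26}$. So $\overline E^{\,\varepsilon}_\infty(h)$ has no Puiseux expansion and is not semialgebraic, although the perturbation is affine. ♦

**Example 5.4** (No limit). This construction is in the spirit of Vigeral (2013). Let $Z$ be the closed convex hull of the points $(4^{-j},16^{-j})$, $j\ge1$. Define $\overline U_\varepsilon$ on $\{a,b,c\}$ as follows. From $a$ the chain moves to $b$ with probability $\varepsilon^2$. From $b$ it moves to $a$ with probability $s$ and to $c$ with probability $z+\varepsilon^2$, where $(s,z)\in Z$. In all other cases it stays put.

The operator $\overline T_\varepsilon h:=(1-\varepsilon^3)\overline U_\varepsilon h+\varepsilon^3h(a)$ is regular, and iterating it gives
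$$\overline E^{\,\varepsilon}_\infty(h)=\varepsilon^3\sum_{n\ge0}(1-\varepsilon^3)^n\,\overline U_\varepsilon^nh(a).$$
Let $\varphi(\sigma):=\max_{(s,z)\in Z}(s\sigma-z)$. For small $\sigma>0$, define $\varepsilon$ by $\varepsilon^2=(1+\sigma)\varphi(\sigma)$. Then $v:=(1+\sigma,1,0)$ satisfies $\overline U_\varepsilon v=(1-\lambda)v$, with $\lambda=\varepsilon^2\sigma/(1+\sigma)$. Since $\|v-I_{\{a,b\}}\|=\sigma$,
$$\overline E^{\,\varepsilon}_\infty(I_{\{a,b\}})=\frac1{1+\sigma/\varepsilon}+o(1).$$
For $\sigma=2\cdot4^{-j}$ we have $\varphi(\sigma)=\sigma^2/4$, and the limit is $1/3$. For $\sigma=5\cdot4^{-j}$ we have $\varphi(\sigma)=4\sigma^2/25$, and the limit is $2/7$. Corollary 8 therefore fails for this polynomial perturbation of a credal set that is not semialgebraic. ♦

## 6 Conclusions

For semialgebraic credal sets and non-oscillating perturbations, the classical picture of a finite hierarchy of aggregated chains survives imprecision. It holds uniformly in time, and so it determines the limit of the invariant credal sets of regular chains. Three things change: the number of scales is not bounded by the number of states, the limit chains may have optional instantaneous jumps, and the error need not have a Puiseux expansion.

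Our proof gives no useful value for the exponent $\gamma$. We do not know the largest possible number of time scales for probability intervals on $d$ states. Relative entropy neighbourhoods are in general not semialgebraic, and it remains open whether Theorem 7 has a counterpart for them.

## Appendix: Proofs

### A.1 Proof of Proposition 4

Suppose first that $0\le h\le1$, and let $h_j:=\overline T^jh$. Fix $n\ge d$, a state $x$, and $s\in\{0,p\}$. Choose admissible matrices $P_j$ with $P_jh_{n-j-1+s}=h_{n-j+s}$, and let $X_0=x,X_1,\dots,X_n$ be the chain that uses $P_j$ at step $j$. For $0\le r\le p$, the process
$$Y^r_j:=h_{n-j+r}(X_j)$$
is a supermartingale with values in $[0,1]$, and $Y^s$ is a martingale.

For the non-negative submartingale $Z:=1-Y^r$, we have $E(Z_{j+1}^2-Z_j^2)\ge E(Z_{j+1}-Z_j)^2$. Therefore
$$\sum_jE(Y^r_{j+1}-Y^r_j)^2\le1.$$
Consider $w:=\lfloor n/d\rfloor$ consecutive blocks of $d$ steps. For a given block, let $V^r$ be the sum of $|Y^r_{j+1}-Y^r_j|$ over its steps. By the Cauchy–Schwarz inequality, the $EV^r$ add up to at most $\sqrt{wd}$ over all blocks. So we can fix a block, starting at time $j$ say, in which $\sum_{r=0}^pEV^r\le(p+1)\sqrt{d/w}$.

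Every path repeats a state within this block: $X_i=X_{i+q}$ for some $i$ and some $1\le q\le d$. Then $Y_i^r=Y_{i+q}^{r+q}$, so $|Y_i^r-Y_i^{r+q}|\le V^{r+q}$. As $q$ divides $p$, we can sum over $r=0,q,\dots,p-q$. Moving from time $i$ to time $j$ costs at most $V^0+V^p$, so
$$|Y_j^0-Y_j^p|\le2\sum_{r=0}^pV^r.$$
It follows that
$$h_{n+s}(x)-h_{n+p-s}(x)\le E\big(Y^s_j-Y_j^{p-s}\big)\le2(p+1)\sqrt{d/w}.$$
Using both values of $s$, and rescaling to $h\in B$, we get
$$\|\overline T^{n+p}-\overline T^n\|\le8p\sqrt{d/\lfloor n/d\rfloor}.\tag{5}$$

The proposition is trivial for $l>n$. For $l\le n$, apply Eq. (5) to the upper transition operator $\overline T^l$, with $\lfloor pn/l\rfloor\ge d$ steps. By non-expansiveness,
$$\|G^{n+l}-G^n\|\le8p\sqrt{\frac d{\lfloor pn/(ld)\rfloor}}\le8p\sqrt{\frac{2d^2l}{pn}}\le C\sqrt{l/n}.\qquad\square$$

### A.2 Proof of Proposition 5

(i) For every $g$, we have $\|G^th-h\|\le2\|h-g\|+t\|g-Gg\|$.

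(ii) Let $\tau:=t/m\ge1$. Fix $g$, and put $e:=\|g-Gg\|$ and $a_{i,j}:=\|J_\tau^ig-G^jg\|$. Clearly $a_{0,j}\le je$. Since $g=J_\tau(g+\tau(g-Gg))$, we also have $a_{i,0}\le i\tau e$. For $i,j\ge1$, Eq. (1) gives
$$a_{i,j}\le\frac{a_{i-1,j}+\tau a_{i,j-1}}{1+\tau}.$$
The numbers $b_{i,j}:=(i\tau-j)^2+i\tau(1+\tau)$ satisfy this recursion with equality. By induction and concavity of the square root, $a_{i,j}\le e\sqrt{b_{i,j}}$. Now $b_{m,\lfloor t\rfloor}\le1+2m\tau^2\le4t^2/m$, so
$$\|G^th-J_\tau^mh\|\le2\|h-g\|+\frac{2t}{\sqrt m}\|g-Gg\|.$$

(iii) Let $g:=G^th$, $l:=\lceil\tau\rceil$ and $u:=J_lg$. Put $a_j:=\|G^jg-u\|$ and $\Delta:=\max_{j\le l}\|G^jg-g\|$. Eq. (1) yields
$$G^{j+1}g-Gu=(1+1/l)(G^{j+1}g-u)+(g-G^{j+1}g)/l.$$
Hence $(1+1/l)(a_{j+1}-\Delta)\le a_j-\Delta$ for $j<l$. If $a_0>\Delta$, this implies
$$a_0-2\Delta\le a_l-\Delta\le(a_0-\Delta)/2.$$
So $a_0\le3\Delta$ in all cases. As $l\|u-Gu\|=a_0$, we find $K(g,\tau)\le2a_0\le6\Delta$. Finally, Proposition 4 gives $\Delta\le C\sqrt{l/\lfloor t\rfloor}\,\|h\|\le2C\sqrt{\tau/t}\,\|h\|$. $\square$

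### A.3 Proof of Theorem 6

Eq. (3) follows by applying Proposition 5(ii) to $G^nh$, and then Proposition 5(iii).

Each $J_\tau g$ can be found by linear programming. Minimise $\sum_xu_0(x)$ subject to
$$(1+\tau)u_0\ge g+\tau u_p,\qquad u_{j+1}\ge\overline Tu_j\quad(0\le j<p).$$
The last constraints are linear if the polytopes are given by their vertices, and become linear by duality if they are given by inequalities. By monotonicity, every feasible $u_0$ dominates $J_\tau g$, which is itself feasible.

Write $n=pn'+r$ with $0\le r<p$, and apply $\overline T^r$ first. Let $b$ be the number of binary digits of $n$, and let $m:=\lceil(48Cb/\delta)^4\rceil$. If $n'<2m$, iterate directly. Otherwise, iterate $G$ up to the binary prefix of $n'$ that lies in $[m,2m)$. Process each remaining digit by Eq. (3), followed by one application of $G$ if the digit is $1$.

All maps involved are non-expansive, so the doubling errors add up to at most $\delta/2$. There are $O(pmb)$ operations. Rounding after each one to a grid with mesh of order $\delta/(pmb)$ costs at most another $\delta/2$, and keeps all numbers of polynomial size.

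Now let $\overline T$ be regular. The graph with an arc $x\to y$ whenever $\overline TI_{\{y\}}(x)>0$ is then primitive. By Wielandt's bound, any two states are joined by a walk of length $s:=d^2$. Let $\eta$ be the least positive value of $\overline TI_{\{y\}}(x)$. Then $\overline T^sI_{\{y\}}\ge\eta^s$ for all $y$, and therefore
$$\min h+\eta^s(\max h-\min h)\le\overline T^sh\le\max h.$$
Since $\overline E_\infty(h)$ lies between the extremes of $\overline T^nh$, a horizon of order $s\eta^{-s}\log(4/\delta)$ suffices. Its logarithm is polynomial in the size of the data and $1/\delta$. $\square$

### A.4 Tame functions

Fix a non-oscillating path, and let $\xi(\varepsilon):=(\varepsilon,\theta(\varepsilon))$. The first part of the next lemma is a special case of the theorem of Marker and Steinhorn (1994). We include the elementary argument.

**Lemma 10.** *Let $f(\xi,z)$ be a real-valued semialgebraic function, and put $f_\varepsilon(z):=f(\xi(\varepsilon),z)$, where $z$ ranges over a semialgebraic set.*

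*(i) For each $z$, $\lim_{\varepsilon\downarrow0}f_\varepsilon(z)$ exists in $[-\infty,\infty]$. Where it is finite, it is semialgebraic in $z$.*

*(ii) There are finitely many positive tame functions such that, for each $z$, $|f_\varepsilon(z)|$ is eventually zero or comparable to one of them. Each is a root of a quotient of polynomials in $\xi(\varepsilon)$.*

*(iii) Suppose that $z$ ranges over $[1,\infty)$, that $f_\varepsilon$ is non-decreasing, and that $f_\varepsilon(z)\to0$ for each $z$. Then there is a tame $N\to\infty$ with $f_\varepsilon(N(\varepsilon))\le1/N(\varepsilon)$ for small $\varepsilon$.*

*Proof.* The point $\xi(\varepsilon)$ is eventually inside or eventually outside any given semialgebraic set. Applying this to the sets $\{\xi:f(\xi,z)>c\}$ shows that the limits exist.

For a given $D$, consider the finite-dimensional space of germs at $0$ of polynomials of degree at most $D$ in $\xi(\varepsilon)$. From any basis choose an element of largest order, and call it $v_1$, changing its sign if necessary to make it positive. Then $v\mapsto\lim v/v_1$ is a linear functional. Repeating this in its kernel produces a basis $v_1\gg v_2\gg\cdots$ of positive germs.

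A polynomial $P(\xi(\varepsilon),z)$ of degree at most $D$ in $\xi$ equals $\sum_jc_j(z)v_j(\varepsilon)$, with polynomials $c_j$. Its eventual sign is that of the first non-zero $c_j(z)$. So for every semialgebraic $A$, the set of $z$ with $(\xi(\varepsilon),z)\in A$ eventually is semialgebraic. Apply this to the condition $f(\xi,z)>c$, in the variables $(z,c)$, and take the supremum over $c$. This proves (i).

For (ii), describe the graph of $f$ by sign conditions on finitely many polynomials $P(\xi,z,y)$, of degree at most $D$. For each $(\xi,z)$, the value $f(\xi,z)$ is a root of one of the $P(\xi,z,\cdot)$ that is not identically zero. Otherwise all signs would be locally constant in $y$, and the graph would contain a vertical interval. For fixed $z$, the same $P$ serves for all small $\varepsilon$. Hence
$$\sum_ib_i(\varepsilon)f_\varepsilon(z)^i=0,$$
where the $b_i$ belong to the above space and are not all zero. Unless $f_\varepsilon(z)$ is eventually zero, two non-zero terms of this sum have comparable absolute values. So $|f_\varepsilon(z)|$ is comparable to one of the functions $(v_j/v_{j'})^{1/i}$ with $1\le i\le D$.

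For (iii), let $N$ be half the supremum of those $z\in[1,1/\varepsilon]$ for which $f_\varepsilon(z)\le1/z$. $\square$

### A.5 Proof of Theorem 7 and Corollary 8

Let $G_\varepsilon$, $J^\varepsilon_\tau$ and $K_\varepsilon$ be the objects of Section 3 for $\overline T_\varepsilon$. They are semialgebraic in $(\theta,\tau,h)$. By Lemma 10(i), $\overline T_0:=\lim\overline T_\varepsilon$ exists. Put $G_0:=\overline T_0^p$.

Call a function of $\varepsilon$ *negligible* if it is eventually bounded by a tame function that tends to zero. Write $A\approx A'$ if $\|A-A'\|$ is negligible. If $\alpha$ is semialgebraic with $\alpha(0+)=0$, and $M\to\infty$ is tame, then $\alpha(1/M)$ is negligible. We also use repeatedly that uniformly Lipschitz functions that converge point-wise on a compact set converge uniformly.

**Step 1: finding the scales.** For $h\in\mathscr L(\mathscr X)$ and $\delta>0$, let
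$$t_\varepsilon(h,\delta):=\sup\{\tau>0:K_\varepsilon(h,\tau)\le\delta\}\in(0,\infty].$$
Apply Lemma 10(ii) to $1/t_\varepsilon(h,\delta)$. We obtain tame functions $1=:\tau_0\ll\tau_1\ll\dots\ll\tau_k$ such that, for each $(h,\delta)$, the function $t_\varepsilon(h,\delta)$ is eventually bounded, eventually infinite, or comparable to some $\tau_i$.

For $0\le i\le k$ and $c>0$, define
$$\kappa_i(h,c):=\lim_{\varepsilon\downarrow0}K_\varepsilon(h,c\tau_i),\qquad F_i:=\{h:\kappa_i(h,1)=0\}.$$
The $\kappa_i$ are semialgebraic, and $F_0\supseteq\dots\supseteq F_k$ are closed semialgebraic cones.

If $h\in F_i$, then Eq. (2) gives $\kappa_i(h,c)=0$ for all $c$. So $t_\varepsilon(h,\delta)/\tau_i\to\infty$ for every $\delta>0$. By the choice of the scales, $t_\varepsilon(h,\delta)$ is then eventually at least a positive multiple of $\tau_{i+1}$ if $i<k$, and eventually infinite if $i=k$. This has two consequences. First, for $1\le i\le k$,
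$$\alpha_i(c):=\max_{h\in F_{i-1}\cap B}\kappa_i(h,c)\to0\qquad\text{as }c\downarrow0.\tag{6}$$
Second, the following tame function tends to zero:
$$\max_{h\in F_k\cap B}\ \sup_{\tau>0}K_\varepsilon(h,\tau).\tag{7}$$

For $i=0,\dots,k$, we now construct by induction operators $S_i(t)$, an upper transition operator $\Pi_i$ that retracts $\mathscr L(\mathscr X)$ onto $F_i$, and a tame $\sigma_i\gg\tau_i$, with $\sigma_i\ll\tau_{i+1}$ if $i<k$. With $\sigma_{-1}:=0$, they will satisfy
$$G_\varepsilon^t\approx S_i(t/\tau_i)\quad\text{uniformly for }\sigma_{i-1}\le t\le\sigma_i,\tag{8}$$
$$\|S_i(t)-\Pi_{i-1}\|\le2\alpha_i(t)\quad\text{for }i\ge1,\ t>0,\tag{9}$$
$$\|S_i(t)-\Pi_i\|\le\beta_i(1/t)\quad\text{for }t\ge1.\tag{10}$$
Here $\beta_i$ is semialgebraic and non-decreasing, with $\beta_i(0+)=0$. Eqs. (8) and (10) imply $G_\varepsilon^{\sigma_i}\approx\Pi_i$.

**Step 2: entering scale $i$.** We first establish Eq. (8) with $M\tau_i$ in place of $\sigma_i$, for some tame $M\to\infty$.

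For $i=0$, let $S_0(t):=G_0^t$. Since $\|G_\varepsilon^t-G_0^t\|\le t\|G_\varepsilon-G_0\|$, we can take $M:=(\varepsilon+\|G_\varepsilon-G_0\|)^{-1/2}$.

For $i\ge1$, abbreviate $\tau:=\tau_i$, $\alpha:=\alpha_i$ and $\Pi:=\Pi_{i-1}$. By Lemma 10(i), $R_i(c):=\lim J^\varepsilon_{c\tau}$ exists and is semialgebraic. For $t>0$ and $1\le m\le t\tau$, Proposition 5(ii) gives
$$\|G_\varepsilon^{t\tau}\Pi-R_i(t/m)^m\Pi\|\le2\max_{h\in F_{i-1}\cap B}K_\varepsilon\Big(h,\frac{t\tau}{\sqrt m}\Big)+m\|J^\varepsilon_{t\tau/m}-R_i(t/m)\|.\tag{11}$$
For fixed $t$ and $m$, the right-hand side tends to $2\alpha(t/\sqrt m)$. By Eq. (6), this is arbitrarily small for large $m$. Hence $S_i(t):=\lim_{\varepsilon\downarrow0}G_\varepsilon^{t\tau}\Pi$ exists, and
$$\|S_i(t)-R_i(t/m)^m\Pi\|\le2\alpha(t/\sqrt m).\tag{12}$$
This proves statement (iii). We have $S_i(0)=\Pi$, and Proposition 5(i) gives Eq. (9).

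To obtain a rate, consider
$$f_\varepsilon(z):=\max_{h\in B,\ 1/z\le c\le z}\Big(|K_\varepsilon(h,c\tau)-\kappa_i(h,c)|+\|J^\varepsilon_{c\tau}h-R_i(c)h\|\Big).$$
For fixed $z$, the functions involved are uniformly Lipschitz in $(h,c)$. For $K_\varepsilon$ this follows from Eq. (2). For $J^\varepsilon$ it follows from the identity
$$J_sh=J_{s'}\big(\tfrac{s'}sh+(1-\tfrac{s'}s)J_sh\big),$$
which gives $\|J_s-J_{s'}\|\le2|1-s'/s|$. So $f_\varepsilon(z)\to0$, and Lemma 10(iii) provides a tame $N\to\infty$ with $f_\varepsilon(N)\le1/N$. Decreasing $N$ if necessary, we may assume $N\le\tau$.

Let $M:=N^{1/8}$ and $m:=\lceil\sqrt N\rceil$. For small $\varepsilon$ and $1/M\le t\le M$, we have $m\le t\tau$, $1/N\le t/m\le N$ and $t/\sqrt m\le1/M$. Eqs. (11) and (12) then give
$$\|G_\varepsilon^{t\tau}\Pi-S_i(t)\|\le4\alpha(1/M)+\frac{m+2}N.$$
The same bound holds for $0\le t<1/M$, as we see by comparing both operators with $\Pi$, using Proposition 5(i) and Eq. (9). The bound is negligible.

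By the induction hypothesis, $G_\varepsilon^{\sigma_{i-1}}\approx\Pi=\Pi^2\approx G_\varepsilon^{\sigma_{i-1}}\Pi$. By non-expansiveness, $G_\varepsilon^t\approx G_\varepsilon^t\Pi$ uniformly for $t\ge\sigma_{i-1}$. This proves Eq. (8) up to time $M\tau$.

In particular, $S_i(t)=\lim G_\varepsilon^{t\tau}$ for $t>0$. Proposition 4 now shows that $S_i$ is continuous on $(0,\infty)$. It also gives the semigroup law there, because $\lfloor s\tau\rfloor+\lfloor t\tau\rfloor$ and $\lfloor(s+t)\tau\rfloor$ differ by at most one. Both properties extend to $t=0$ by Eq. (9).

**Step 3: leaving scale $i$.** Let $i\ge0$. By Proposition 5(i), every element of $F_i$ is fixed by all $S_i(t)$. By Proposition 5(iii),
$$\kappa_i(S_i(t)h,1)\le12C/\sqrt t\qquad(h\in B,\ t\ge1).$$
Define
$$\beta_i(r):=2\max\{\operatorname{dist}(g,F_i):g\in B,\ \kappa_i(g,1)\le12C\sqrt r\}.$$
This function is semialgebraic and non-decreasing, and $\beta_i(0+)=0$ by compactness.

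The distance from $S_i(t)h$ to any given element of $F_i$ does not increase with $t$. So for $h\in B$ and $t'\ge t\ge1$,
$$\|S_i(t')h-S_i(t)h\|\le2\operatorname{dist}(S_i(t)h,F_i)\le\beta_i(1/t).$$
Hence $\Pi_i:=\lim_{t\to\infty}S_i(t)$ exists, is a retraction onto $F_i$, and satisfies Eq. (10). To complete the induction, put $\sigma_i:=\min\{M\tau_i,\sqrt{\tau_i\tau_{i+1}}\}$ if $i<k$, and $\sigma_k:=M\tau_k$.

**Step 4: assembling the scales.** We have $G_\varepsilon^{\sigma_k}\approx\Pi_k$. By Proposition 5(i) and the negligibility of (7), $G_\varepsilon^t\Pi_k\approx\Pi_k$ uniformly for all $t\ge0$. Therefore
$$G_\varepsilon^t\approx\Pi_k\quad\text{uniformly for }t\ge\sigma_k.\tag{13}$$

Suppose that $\sigma_{i-1}\le n\le\sigma_i$. For $j<i$ we have $n/\tau_j\ge\sigma_j/\tau_j$, so $S_j(n/\tau_j)\approx\Pi_j$ by Eq. (10). For $j>i$ we have $n/\tau_j\le\sigma_{j-1}/\tau_j$, so $S_j(n/\tau_j)\approx\Pi_{j-1}$ by Eq. (9). By telescoping and Eq. (8),
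$$S_0(n)+\sum_{j=1}^k\big(S_j(n/\tau_j)-\Pi_{j-1}\big)\approx S_i(n/\tau_i)\approx G_\varepsilon^n,$$
uniformly in this range. For $n\ge\sigma_k$, the same sum telescopes to $\Pi_k$ up to a negligible error, and Eq. (13) applies. There are finitely many ranges, so Eq. (4) follows.

If $F_i=F_{i-1}$, then $S_i(t)=\Pi_{i-1}=\Pi_i$ for all $t$. We discard such indices, which makes the ranges strictly decreasing.

On a power-law path, every non-zero polynomial in $\xi(\varepsilon)$ is comparable in absolute value to a power of $\varepsilon$. By Lemma 10(ii), so is every positive tame function. For power series, the exponents are rational, so these powers are tame. For sums of real powers, they are tame once the powers occurring in $\theta$ have been adjoined to it as extra coordinates. Step 1 specifies the $\tau_i$ only up to comparability, so we may choose them to be powers. Also $\omega=O(\varepsilon^\gamma)$ for some $\gamma>0$.

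For Corollary 8, let $n\to\infty$ in Eq. (4). This gives $\|\overline E^{\,\varepsilon}_\infty(h)-\Pi_kh\|\le\omega(\varepsilon)\|h\|$, so $\Pi_kh$ is a limit of constants. The Hausdorff distance between two credal sets in the $\ell^1$-norm is the largest difference between their upper expectations on $B$. $\square$

### A.6 Proof of Theorem 9

**Step 1: the aggregated states.** This step follows the analysis of fixed points by Akian and Gaubert (2003). Let $\Pi:=S(0)$, with range $F$. Call a state *critical* if it lies in the support of a mass function $\pi$ with $\pi\cdot\Pi h\ge\pi\cdot h$ for all $h$. If $\Pi h\le h$, then $\Pi h=h$ on the critical states.

For $f,g\in F$, choose $P$ admissible for $\Pi$ with $Pf=f$. Then $P(f-g)\ge f-g$. The set where $f-g$ is maximal is therefore closed under $P$, and supports a stationary distribution of $P$. So $f-g$ attains its maximum at a critical state.

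Identify two critical states if every $f\in F$ takes the same value at both. Let $\mathscr Y$ be the set of classes, and $\rho\colon F\to\mathscr L(\mathscr Y)$ the restriction map. We have just shown that $\rho$ is an isometry and an order embedding.

For $f,g\in F$, both $h=f+g$ and $h=\min\{f,g\}$ satisfy $\Pi h\le h$, and so agree with $\Pi h\in F$ on the critical states. Hence $\mathscr H:=\rho F$ is a closed convex cone that is closed under minima. It contains the constants and separates the points of $\mathscr Y$.

It follows that for each $v\in\mathscr L(\mathscr Y)$ there is a least $f\in F$ with $\rho f\ge v$. Call it $\overline Vv$. The map $\overline V$ is monotone, positively homogeneous and commutes with adding constants. It is also subadditive, because
$$\overline V(v+v')\le\Pi(\overline Vv+\overline Vv')\le\overline Vv+\overline Vv'.$$
Let $\overline A:=\rho\Pi$ and $W(t):=\rho S(t)\overline V$. Since $\overline V\rho$ is the identity on $F$, $W$ is an upper transition semigroup on $\mathscr Y$, and $S(t)=\overline VW(t)\overline A$. Moreover $W(0)v\ge v$, with equality for $v\in\mathscr H$.

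**Step 2: a function that fast jumps decrease.** Let $\mathscr N_y$ be the compact set of rate rows $r$ at $y$ with $|r|=1$ and $r\cdot f\le0$ for all $f\in\mathscr H$. Fix $w$ in the relative interior of $\mathscr H$.

Suppose that $r\in\mathscr N_y$ and $r\cdot w=0$. Then $r$ vanishes on $\mathscr H$. Applying $r$ to $\min\{f,f(y)\}$ and to $f$ shows that $f(z)=f(y)$ whenever $r(z)>0$, for every $f\in\mathscr H$. This contradicts separation. So there is an $a>0$ such that
$$r\cdot w\le-2a\qquad(y\in\mathscr Y,\ r\in\mathscr N_y).\tag{14}$$

For $t>0$, let $\mathscr R_y(t)$ consist of the rows $(m-I_{\{y\}})/t$, with $m$ in the credal set of $W(t)$ at $y$. Then
$$W(t)v(y)=v(y)+t\max_{q\in\mathscr R_y(t)}q\cdot v.$$
Put $\nu(t):=1+\max_y\min\{|q|:q\in\mathscr R_y(t)\}$. As $W(0)I_{\{y\}}(y)=1$, we have $t\nu(t)\to0$ when $t\downarrow0$.

*Claim.* Suppose that $t_j\downarrow0$, $q_j\in\mathscr R_y(t_j)$, $|q_j|\to\infty$ and $\nu(t_j)=O(|q_j|)$. Then every limit point of $q_j/|q_j|$ belongs to $\mathscr N_y$.

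To see this, complete $q_j$ to a rate matrix $Q_j$, using rows from the other $\mathscr R_z(t_j)$ of size at most $\nu(t_j)$. Along a further subsequence, $Q_j/|q_j|\to Q$ and $t_j|q_j|\to b\in[0,1]$. For $f\in\mathscr H$, we have $(\mathrm{id}+t_jQ_j)^nf\le W(nt_j)f$. If $b>0$, take $n=1$ to get $f+bQf\le f$. If $b=0$, take $n=\lfloor s/(t_j|q_j|)\rfloor$ to get $e^{sQ}f\le f$ for all $s>0$. In both cases $Qf\le0$, which proves the Claim.

**Step 3: $\nu$ is bounded near $0$.** Suppose that $t_j\downarrow0$ and $\nu_j:=\nu(t_j)\to\infty$. We may assume that the maximum defining $\nu_j$ is always attained at the same $y$. Fix $0<\eta<1/2$. By the Claim and Eq. (14), for large $j$ and all $z$, every $q\in\mathscr R_z(t_j)$ with $|q|\ge\eta\nu_j$ satisfies $q\cdot w\le-a|q|$.

Let $0\le c\le a/2$. For rows at $z\ne y$, it follows that $q\cdot(w-cI_{\{y\}})\le2\eta\nu_j\|w\|$. For rows at $y$, the same product is at most $-a|q|/2\le-a\nu_j/4$. Thus
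$$W(t_j)(w-cI_{\{y\}})\le w-\big(c+a\nu_jt_j/4\big)I_{\{y\}}+2\eta\nu_jt_j\|w\|.$$
Iterate this $n_j:=\lfloor1/(\nu_jt_j)\rfloor$ times, starting from $c=0$. Since $n_jt_j\to0$ and $n_j\nu_jt_j\to1$, we obtain in the limit
$$w(y)\le w(y)-a/4+2\eta\|w\|.$$
This is false for small $\eta$.

**Step 4: the rate sets.** By Step 3, there is a sequence $t_j\downarrow0$ along which each $\mathscr R_y(t_j)$ converges, in the sense of Painlevé and Kuratowski, to a non-empty closed convex set $\mathscr R_y$.

For fixed large $N$, all rows of $\mathscr R_y$ of size at most $N$ lie within $o(1)$ of $\mathscr R_y(t_j)$. Hence $W(t_j)v\ge v+t_j\overline Q_Nv-o(t_j)\|v\|$, uniformly in $v$. Iterating, and using the convergence of Euler's method, we get $W(t)v\ge e^{t\overline Q_N}v$. Fix $v$. The right-hand side increases with $N$ to a limit $u(t)\le W(t)v$.

It remains to prove the converse inequality. By bounded convergence,
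$$u(t)(y)-u(s)(y)\ge\int_s^tq\cdot u(s')\,ds'\qquad(0\le s\le t,\ q\in\mathscr R_y).$$
In particular, $u(t)\ge u(s)-c(t-s)$ for a constant $c$. Let $\phi$ be a smooth probability density supported in $(0,\delta)$, and put $g(t):=\int u(t+s)\phi(s)\,ds$. Then $g$ is smooth, $\dot g(t)(y)\ge q\cdot g(t)$ for all $q\in\mathscr R_y$, and
$$g(0)\ge v-c\delta,\qquad g(t-\delta)\le u(t)+c\delta\quad(t\ge\delta).\tag{15}$$

By the Claim, Step 3 and Eq. (14), there is a constant $b$ such that $q\cdot w\le b$ on all $\mathscr R_y(t_j)$ for large $j$, and hence on $\mathscr R_y$. Fix $\eta>0$. We show that, uniformly for $t$ in a bounded interval,
$$\max_{q\in\mathscr R_y(t_j)}q\cdot\big(g(t)+\eta w\big)\le\dot g(t)(y)+\eta b+o(1).\tag{16}$$
It suffices to consider subsequences of times $s_j\to s$ and rows $q_j\in\mathscr R_y(t_j)$, in two cases. If $q_j$ converges, its limit is in $\mathscr R_y$, and the inequality follows. Otherwise we may assume that $|q_j|\to\infty$ and $q_j/|q_j|\to r\in\mathscr N_y$. Convexity then gives $q+\lambda r\in\mathscr R_y$ for all $q\in\mathscr R_y$ and $\lambda\ge0$, so $r\cdot g(s)\le0$. As $r\cdot w<0$, the product $q_j\cdot(g(s_j)+\eta w)$ tends to $-\infty$. This proves Eq. (16).

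Eq. (16) implies
$$W(t_j)\big(g(t)+\eta w\big)\le g(t+t_j)+\eta w+(\eta b+o(1))t_j.$$
Iterate, let $j\to\infty$, and then let $\eta\downarrow0$. We obtain $W(t)g(0)\le g(t)$. With Eq. (15), this gives $W(t-\delta)v\le u(t)+2c\delta$. Letting $\delta\downarrow0$, we conclude that $W(t)v=u(t)$ for all $t>0$. $\square$
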